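# Compositional score-based inference beyond Gaussian models: a sharp threshold for extrapolating in the number of observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Compositional methods in simulation-based inference (SBI) combine single-observation diffusion scores to sample a posterior conditioned on $n$ observations. Existing guarantees for the resulting reverse diffusion concern Gaussian posteriors. We introduce a compositional score that requires neither covariance estimates nor Jacobians, and we bound its distance to the true multi-observation score under smoothness and moment conditions alone. With this score, any sampler for $m$ observations extends to every $n\ge m$ in $\tilde O(d)$ diffusion steps, where $d$ is the parameter dimension and $m$ does not depend on $n$. The posterior may be multimodal or concentrate on a curved ridge. We only require that it stabilize in Wasserstein distance at a rate $n^{-\gamma}$ with $\gamma>1/4$. This exponent is sharp: at $\gamma=1/4$, every algorithm needs exponentially many score evaluations in the worst case. A version without rates holds for all real-analytic likelihoods satisfying our conditions, with no identifiability assumption. We also show that, in regular models, the GAUSS score is accurate at the scale of the posterior only if the individual posteriors are exactly Gaussian.

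## 1 Introduction

SBI targets the posterior $p(\theta|x)$ of a model that can be simulated but whose likelihood cannot be evaluated. Score-based methods train a network $s_\phi(\cdot,x,t)$ on simulated pairs $(\theta,x)$ to approximate the score of the diffused posterior, and then run a reverse diffusion (Sharrock et al., 2024). For one observation, a small score error yields an accurate sampler whatever the shape of the posterior (Chen et al., 2023; Benton et al., 2024).

With $n$ IID observations, training on whole datasets multiplies the simulation cost by $n$. Compositional methods instead aggregate the scores of single observations or small blocks (Geffner et al., 2023; Linhart et al., 2024; Zaballa and Hui, 2026). Touron et al. (2025) bound the propagation of estimation errors through the GAUSS rule of Linhart et al. They leave open the error of the Gaussian approximation behind this rule. Touron et al. (2026) stress that the mismatch between compositional and true scores biases the reverse diffusion, and turn to annealed Langevin dynamics with log-concave bridging densities. Jiang et al. (2025) analyse a Langevin sampler localized around one parameter value. Sun et al. (2026) extrapolate in $n$ by rescaling around a point estimate, and report failures on ridges and separated modes.

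These results do not cover general multimodal or non-identifiable posteriors, although such posteriors are a main reason for using diffusion models. We show that they can be sampled by a compositional reverse diffusion, for every $n$, once the problem is solved for one sample size $m$. Our main result (Propositions 3 and 4) locates the threshold for doing so efficiently at the stabilization rate $n^{-1/4}$. It rests on a bound for the full error of a new compositional score (Proposition 1), which has no analogue for GAUSS (Proposition 2). Proposition 5 removes the rate assumption for analytic models.

Several ingredients have a history.

- Outer products of scores replace Hessians in Berndt et al. (1974), and precondition Langevin dynamics in Ahn et al. (2012).
- Introducing observations gradually goes back at least to Chopin (2002). Mokhtari et al. (2016) combine it with Newton steps, and the exponent $1/4$ is familiar from one-step estimation.
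- Montanari and Wu (2023) sample posteriors by approximating their denoisers.
- Our discretization argument follows ideas of Benton et al. (2024) and Conforti et al. (2025).
- Our lower bound embeds the hide-and-seek problem of Shamir (2014) in a smooth model.

## 2 Background on compositional scores

We take the prior $\lambda=\mathcal N(0,I_d)$. Uniform and log-normal priors reduce to this case by a change of coordinates before training. We index the variance-preserving diffusion by its noise variance $t\in[0,1]$, so that $\theta_t=\sqrt{1-t}\,\theta+\sqrt t\,Z$ with $Z\sim\mathcal N(0,I_d)$. The conditional density of $\theta_t$ is $p_t(\cdot|x_{1:k})$. Expectations are over the joint law of the parameter, the observations and the noise. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm.

The following assumption is in force throughout.

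**(A)** The density $p(x|\theta)$ is positive and $C^2$ in $\theta$. For every compact $K$, the function $\sup_{\theta\in K}(\|\nabla_\theta p\|+\|\nabla^2_\theta p\|)$ is integrable in $x$. For some $L\ge1$,
$$\mathbb E\|\nabla_\theta\log p(x|\theta)\|^8\le L^8,\qquad \mathbb E\|\nabla_\theta^2\log p(x|\theta)\|_F^2\le L^4 .$$

The network error is measured under the training distribution:
$$\epsilon_{\rm DSM}(t)^2=\mathbb E\|s_\phi(\theta_t,x_1,t)-\nabla\log p_t(\theta_t|x_1)\|^2 .$$
At a point $y$ and a time $t<1$, we remove the prior score $-y$ from each individual score and set
$$g_j=\frac{\nabla\log p_t(y|x_j)+y}{\sqrt{1-t}},\qquad \tilde g_j=\frac{s_\phi(y,x_j,t)+y}{\sqrt{1-t}} .$$
Let $\Sigma_j$ be the covariance of $p(\theta|x_j)$ and let $H_j=\Sigma_j^{-1}-I$. GAUSS weights the $j$-th score by $H_j+I/t$ and the prior score by $(1-n)I/t$. With exact inputs it reads
$$s^{\rm G}(y,x_{1:n},t)=-y+\sqrt{1-t}\,\Big(I+t\sum_{j=1}^nH_j\Big)^{-1}\sum_{j=1}^n(I+tH_j)g_j. \tag{1}$$
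It equals $\nabla\log p_t(y|x_{1:n})$ when the individual posteriors are Gaussian.

## 3 Contributions

The matrix $H_j$ describes the global spread of an individual posterior, whereas the backward kernel depends on the local Fisher information. We therefore define the FISHER compositional score
$$s^{\rm F}(y,x_{1:k},t)=-y+\sqrt{1-t}\;\mathcal F_t(\tilde g_{1:k}),\qquad \mathcal F_t(g_{1:k})=\Big(I+t\sum_{j=1}^kg_jg_j^\top\Big)^{-1}\sum_{j=1}^kg_j. \tag{2}$$
It costs $k$ network evaluations and one linear solve, with a matrix that is always positive definite. Our first result compares it with the true score (proof in Appendix A.2).

**Proposition 1 (Compositional score error).** *There is a universal constant $C$ such that, for all $k\ge1$ and $t\in(0,1)$,*
$$\Big(\mathbb E\|s^{\rm F}(\theta_t,x_{1:k},t)-\nabla\log p_t(\theta_t|x_{1:k})\|^2\Big)^{1/2}\le\frac54\,k\,\epsilon_{\rm DSM}(t)+C\big(L^2\sqrt{kt}+L^4k\,t^{3/2}\big).$$

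In a regular model, the noise matches the width of the posterior at time $t=1/n$, and the squared score is then of order $n$. With exact individual scores, the mean squared error of (2) at that time is bounded in $n$. The error of GAUSS is as large as the score itself (proof in Appendix A.3).

**Proposition 2 (Error of the Gaussian approximation).** *Suppose that the Fisher information $J(\theta)$ is invertible for almost every $\theta$, and that $p(\theta|x_1)$ is non-Gaussian with positive probability. Then*
$$\liminf_{n\to\infty}\frac1n\,\mathbb E\big\|s^{\rm G}(\theta_{1/n},x_{1:n},1/n)-\nabla\log p_{1/n}(\theta_{1/n}|x_{1:n})\big\|^2>0,$$
*where the error counts as infinite if the matrix in (1) is singular.*

**The sampler.** Proposition 1 deteriorates when many observations are used at a high noise level. At such a level, however, most observations barely affect the score. We therefore bring them in as the noise decreases.

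Fix integers $2\le m\le n$, an exponent $\beta\in(1/4,1/2)$ and a step parameter $\eta\in(0,1]$. Define
$$k(t)=\min\big\{n,\max(m,\lfloor t^{-1/(2\beta)}\rfloor)\big\},\qquad T=m^{-2\beta},\qquad N=1+\Big\lceil\frac{\log(nL^2/\eta)}{\log(1+\eta)}\Big\rceil .$$
The time grid is $t_0=0$ and $t_i=T(1+\eta)^{i-N}$ for $1\le i\le N$. Let $\hat p(\cdot|x_{1:m})$ be any *base sampler* for $m$ observations, such as a network trained on $m$-tuples. With independent standard Gaussian vectors $Z_i$, the algorithm is as follows.

1. Draw $\vartheta\sim\hat p(\cdot|x_{1:m})$ and set $y_N=\sqrt{1-T}\,\vartheta+\sqrt T\,Z_N$.
2. For $i=N,\dots,1$, let $\alpha_i=(1-t_i)/(1-t_{i-1})$ and take the usual DDPM step
$$y_{i-1}=\alpha_i^{-1/2}\big(y_i+(1-\alpha_i)\,s^{\rm F}(y_i,x_{1:k(t_i)},t_i)\big)+\sqrt{1-\alpha_i}\,Z_{i-1}.$$

Let $\tilde p(\cdot|x_{1:n})$ be the law of $y_0$. We set $\epsilon_{\rm DSM}=\max_{1\le i\le N}\epsilon_{\rm DSM}(t_i)$ and
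$$\mathrm{Err}=\mathbb E\,\mathrm{TV}\big(\tilde p(\cdot|x_{1:n}),p(\cdot|x_{1:n})\big),\qquad \epsilon_0=\mathbb E\,\mathrm{TV}\big(\hat p(\cdot|x_{1:m}),p(\cdot|x_{1:m})\big).$$
We say that the posterior is *$(\rho,\gamma)$-stable up to $n$* if
$$\mathbb E\,\mathcal W_2^2\big(p(\cdot|x_{1:k}),p(\cdot|x_{1:n})\big)\le\rho^2k^{-2\gamma}\qquad\text{for all }1\le k\le n. \tag{3}$$
This does not require the posterior to concentrate on a point. The next result is proved in Appendix A.4.

**Proposition 3 (Extrapolation above the threshold).** *Suppose that (3) holds with $\gamma\in(1/4,1/2]$, and choose $\beta\in(1/4,\gamma)$. Then*
$$\mathrm{Err}\le\epsilon_0+C\Big(\rho\,m^{\beta-\gamma}+L^2m^{1/2-2\beta}+n^{1-\beta}\epsilon_{\rm DSM}+\sqrt{\eta\,d\log(3nL^2)}\Big),$$
*where $C$ depends only on $\beta$ and $\gamma$.*

Thus the composition and discretization errors are at most $\zeta$ for a base size $m=\mathrm{poly}(\rho,L,1/\zeta)$ that does not depend on $n$. The sampler takes $N=O\big(d\zeta^{-2}\log^2(ndL/\zeta)\big)$ steps and makes at most $nN$ network evaluations. The error of the base sampler is not amplified.

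At $\gamma=1/4$, no algorithm has such a guarantee, however large $m$ is (proof in Appendix A.5).

**Proposition 4 (Hardness at the threshold).** *There are universal constants $c,C>0$ with the following property. Let $d\ge2$, $m\ge1$, $n\ge640\,dm$ and $\epsilon\in(0,1)$. There exist*

- *a model that satisfies (A) with $L\le Cd^2$ and is $(\sqrt d,1/4)$-stable up to $n$, and*
- *a score estimate with $\sup_t\epsilon_{\rm DSM}(t)\le\epsilon$,*

*for which the following holds. Consider any randomized algorithm that knows the model, reads $x_{1:m}$, and accesses $x_{m+1:n}$ only through at most $Q$ adaptively chosen evaluations $s_\phi(y,x_j,t)$. If its output has $\mathrm{Err}\le1/4$, then*
$$Q\ge\frac{c\,2^d}{d^2\log(2d/\epsilon)}.$$

These algorithms may use an exact base sampler, unlimited simulations, Langevin corrections and particle reweighting. The result also shows that the base sampler cannot be dropped from Proposition 3. Indeed, for $m=1$ and $n=640d$, the hard model is $(\rho,1/2)$-stable up to $n$ with $\rho^2=d\sqrt n=O(d^{3/2})$.

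For a fixed model, a qualitative condition can replace (3). The kernel of the Fisher information is
$$\mathcal K(\theta)=\{v:\ v^\top\nabla_\theta p(x|\theta)=0\text{ for almost every }x\}.$$

**Proposition 5 (Extrapolation without identifiability).** *Suppose that $\dim\mathcal K$ is locally constant around almost every $\theta$. This holds whenever $\theta\mapsto p(x|\theta)$ is real-analytic for each $x$. For every $\beta\in(1/4,1/2)$ there is a sequence $e_m\to0$, depending only on the model and on $\beta$, such that for all $n\ge m\ge2$,*
$$\mathrm{Err}\le\epsilon_0+e_m+C_\beta\Big(n^{1-\beta}\epsilon_{\rm DSM}+\sqrt{\eta\,d\log(3nL^2)}\Big).$$

The proof is in Appendix A.6. The sampler needs no knowledge of the modes, the ridges or the number of identifiable directions.

**Remark.** Touron et al. (2025) assume that individual scores are accurate under the multi-observation posterior, and relate this to the usual error by marginalization. Since we average over the data, the same marginalization shows that the training error suffices. Some growth of its effect with $n$ is unavoidable for a sampler that sees the model only through its scores and a fixed base sampler. The models $\mathcal N(\theta,1)$ and $\mathcal N(\theta+\epsilon,1)$ have individual scores within $\epsilon$ of each other, while their posteriors are about $\sqrt n\,\epsilon$ standard deviations apart. Our factor $n^{1-\beta}$ approaches $\sqrt n$ as $\beta\to1/2$.

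**Illustrations.** Let the likelihood be invariant under a compact group $\mathcal G$ of orthogonal matrices. Examples are label permutations in mixtures, signs in phase retrieval and rotations in factor models. The trivial group covers identifiable models. Condition (3) holds as soon as there are estimators $\hat\theta_k(x_{1:k})$, computable or not, with
$$\mathbb E\min_{O\in\mathcal G}\|O\hat\theta_k-\theta\|^2\le\tfrac14\rho^2k^{-2\gamma}.$$
To see this, let $O^*$ be a measurable minimizer and let $O$ be an independent Haar-distributed element of $\mathcal G$. For $l\in\{k,n\}$, the pair $(O\theta,OO^*\hat\theta_k)$ couples $p(\cdot|x_{1:l})$ with the uniform law on the orbit of $\hat\theta_k$. The triangle inequality gives (3).

**Conclusion and perspectives.** Above the rate $n^{-1/4}$, the global structure of a posterior needs to be learned at only one sample size, and individual scores supply all further refinement. At that rate, new observations can pose a new exponentially hard search problem.

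Our guarantees are averages over data from a well-specified model. The lower bound concerns score evaluations and uses very high-dimensional observations. Proposition 2 concerns the GAUSS score and does not by itself quantify the bias of its samples. We have not tested the sampler numerically. Experiments, and extensions to misspecified or dependent data, are natural next steps.

## References

- Ahn, S., Korattikara, A., and Welling, M. (2012). Bayesian posterior sampling via stochastic gradient Fisher scoring. *ICML*.
- Bakry, D., Gentil, I., and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
- Benton, J., De Bortoli, V., Doucet, A., and Deligiannidis, G. (2024). Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*.
- Berndt, E., Hall, B., Hall, R., and Hausman, J. (1974). Estimation and inference in nonlinear structural models. *Annals of Economic and Social Measurement*, 3.
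- Chen, S., Chewi, S., Li, J., Li, Y., Salim, A., and Zhang, A. (2023). Sampling is as easy as learning the score. *ICLR*.
- Chopin, N. (2002). A sequential particle filter method for static models. *Biometrika*, 89.
- Conforti, G., Durmus, A., and Gentiloni Silveri, M. (2025). KL convergence guarantees for score diffusion models under minimal data assumptions. *SIAM Journal on Mathematics of Data Science*.
- Geffner, T., Papamakarios, G., and Mnih, A. (2023). Compositional score modeling for simulation-based inference. *ICML*.
- Jiang, H., Wang, Y., and Yang, Y. (2025). Simulation-based inference via Langevin dynamics with score matching. arXiv:2509.03853.
- Linhart, J., Cardoso, G. V., Gramfort, A., Le Corff, S., and Rodrigues, P. L. C. (2024). Diffusion posterior sampling for simulation-based inference in tall data settings. arXiv:2404.07593.
- Mokhtari, A., Daneshmand, H., Lucchi, A., Hofmann, T., and Ribeiro, A. (2016). Adaptive Newton method for empirical risk minimization to statistical accuracy. *NeurIPS*.
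- Montanari, A. and Wu, Y. (2023). Posterior sampling in high dimension via diffusion processes. arXiv:2304.11449.
- Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics*, 1206.
- Shamir, O. (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*.
- Sharrock, L., Simons, J., Liu, S., and Beaumont, M. (2024). Sequential neural score estimation. *ICML*.
- Sun, S., Fang, L., and Nicholls, G. K. (2026). Sample-size extrapolation in simulation-based inference via statistical scaling. arXiv:2610.16820.
- Touron, C., Cardoso, G. V., Arbel, J., and Rodrigues, P. L. C. (2025). Error analysis of a compositional score-based algorithm for simulation-based inference. arXiv:2510.15817.
- Touron, C., Cardoso, G. V., Arbel, J., and Rodrigues, P. L. C. (2026). Theoretical guidelines for annealed Langevin dynamics in compositional simulation-based inference. arXiv:2605.21253.
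- Zaballa, V. D. and Hui, E. E. (2026). Scalable diffusion SBI for compositional inference under simulator misspecification. arXiv:2609.36950.

## A Technical appendices

### A.1 Notation and standard facts

Constants $C$ are universal unless stated otherwise. We use four classical results. In the first three, $\Gamma$ is a Gaussian law with covariance $\sigma^2I$, norms are taken in $L^p(\Gamma)$, and $\varphi$ is $C^1$.

- **Poincaré inequality:** $\|\varphi-\Gamma\varphi\|_2\le\sigma\|\nabla\varphi\|_2$.
- **Pisier's inequality:** $\|\varphi-\Gamma\varphi\|_6\le C\sigma\|\nabla\varphi\|_6$.
- **Log-Sobolev inequality:** $\mathrm{KL}(\pi\|\Gamma)\le\frac{\sigma^2}2\mathbb E_\pi\|\nabla\log(d\pi/d\Gamma)\|^2$.
- **De Bruijn's identity:** the diffused versions $p_t$ of a law with finite second moment satisfy, for $\tau>0$,
$$\mathrm{KL}(p_\tau\|\lambda)=\frac12\int_\tau^1\frac{\mathbb E_{p_t}\|\nabla\log(p_t/\lambda)\|^2}{1-t}\,dt .$$

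See Pisier (1986) for the second and Bakry et al. (2014) for the others.

Let $u_j=\nabla_\theta\log p(x_j|\theta)$ and $U_k=\sum_{j\le k}u_j$. Assumption (A) gives $\mathbb E[u_j|\theta]=0$. Write
$$\theta=\mu_t+\delta,\qquad\mu_t=\sqrt{1-t}\,\theta_t .$$
Then $\delta\sim\mathcal N(0,tI)$ is independent of $\theta_t$. Define
$$M_t^k=\mathbb E[U_k|\theta_t,x_{1:k}],\qquad\Psi_k(t)=\mathbb E\|M^k_t\|^2.$$
Integration by parts in $\delta$ and Tweedie's formula give
$$\mathbb E[\delta|\theta_t,x_{1:k}]=tM_t^k,\qquad\nabla\log p_t(\theta_t|x_{1:k})=-\theta_t+\sqrt{1-t}\,M_t^k. \tag{4}$$
In particular, $g_j=\mathbb E[u_j|\theta_t,x_j]$ at $y=\theta_t$.

Since the $u_j$ are conditionally centred and the forward process is Markov, $M_t^k=\mathbb E[U_n|(\theta_s)_{s\ge t},x_{1:k}]$ for every $n\ge k$. Hence, for $s\le t$ and $l\ge k$,
$$\mathbb E\|M_s^l-M_t^k\|^2=\Psi_l(s)-\Psi_k(t),\qquad\Psi_k(t)\le\min(kL^2,d/t). \tag{5}$$
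The inequality follows from the definition of $M_t^k$, from (4) and from Jensen's inequality. Thus $\Psi_k(t)$ is nondecreasing in $k$ and nonincreasing in $t$.

### A.2 Proof of Proposition 1

#### A.2.1 Intermediate results

**Lemma 1.** *Let $G,\tilde G$ be the matrices with arbitrary rows $g_j^\top,\tilde g_j^\top$, $j\le k$. Then*
$$\|\mathcal F_t(\tilde g_{1:k})-\mathcal F_t(g_{1:k})\|\le\tfrac54\sqrt k\,\|\tilde G-G\|.$$

*Proof.* Since $\sigma/(1+t\sigma^2)\le1/(2\sqrt t)$, every matrix $G$ satisfies
$$\|(I+tG^\top G)^{-1}G^\top\|\le\frac1{2\sqrt t}. \tag{6}$$
Let $v=(I+tG^\top G)^{-1}G^\top\mathbf 1$, define $\tilde v$ likewise, and put $E=\tilde G-G$. The vector $z=\mathbf 1-tGv=(I+tGG^\top)^{-1}\mathbf 1$ satisfies $\|z\|\le\sqrt k$ and $v=G^\top z$. Therefore
$$(I+t\tilde G^\top\tilde G)(\tilde v-v)=E^\top z-t\tilde G^\top Ev .$$
By (6), $\|v\|\le\sqrt k/(2\sqrt t)$. Applying (6) to $\tilde G$ gives $\|\tilde v-v\|\le\sqrt k\|E\|+\frac14\sqrt k\|E\|$. ∎

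Let $p_t(x|\theta_t)$ be the density of one observation given $\theta_t$. Define
$$f_j=\frac{p(x_j|\theta)}{p_t(x_j|\theta_t)},\qquad\omega_j=\min(2,1/f_j),\qquad a_j=u_j-\omega_jg_j,\qquad q_j=\omega_j-1+g_j^\top\delta .$$
These quantities satisfy
$$u_j-g_j+g_jg_j^\top\delta=a_j+g_jq_j. \tag{7}$$
The weight $\omega_j$ makes $a_j$ almost centred. The other term is a multiple of $g_j$, so (6) controls it without any lower bound on the Fisher information.

**Lemma 2.** *With $b=\mathbb E[a_1|\theta,\theta_t]$,*
$$\mathbb E\|a_1\|^2+\mathbb E\|u_1-g_1\|^2\le CL^4t,\qquad\mathbb Eq_1^2\le CL^4t^2,\qquad\mathbb E\|b\|^2\le CL^8t^3.$$

*Proof.* We drop the index, fix $(\theta_t,x_1)$, and regard $f,u,\omega,a,q$ as functions of $\delta$. Let $\langle\cdot\rangle$ and $\|\cdot\|_p$ denote the mean and the $L^p$ norm under $\mathcal N(0,tI)$. Then $\langle f\rangle=1$ and $\nabla f=fu$. The conditional expectation of $\varphi$ given $(\theta_t,x_1)$ is $\langle f\varphi\rangle$.

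Put $\kappa^4=\langle f\|u\|^4\rangle+\langle f\|\nabla u\|_F^2\rangle$, so that $\mathbb E\kappa^4\le2L^4$. Let $h=\sqrt f$. We have $\nabla h=hu/2$, $\nabla^2h=h(\nabla u/2+uu^\top/4)$ and $g=2\langle h\nabla h\rangle$. Consequently
$$\|g\|\le\kappa,\qquad\|\nabla h\|_2\le\kappa/2,\qquad\langle\|\nabla^2h\|_F^2\rangle^{1/2}\le\kappa^2 .$$

*Step 1: expansion of $h$.* Let $w=h-1$ and $\xi=w-g^\top\delta/2$. Since $0\le\langle h\rangle\le1$, the Poincaré inequality gives
$$\|w\|_2^2=-2\langle w\rangle\le2(1-\langle h\rangle^2)\le t\kappa^2/2 .$$
Also $\langle\nabla\xi\rangle=-\langle w\nabla h\rangle$, which has norm at most $\sqrt t\kappa^2/2$, and $\langle\xi\rangle=\langle w\rangle$. We apply the Poincaré inequality to the coordinates of $\nabla\xi$ and then to $\xi$, and obtain
$$\|\nabla\xi\|_2\le\tfrac32\sqrt t\,\kappa^2,\qquad\|\xi\|_2\le2t\kappa^2 .$$

*Step 2: the first bound.* We have $h\omega=\min(2h,1/h)$. Treating $h\ge2^{-1/2}$ and $h<2^{-1/2}$ separately shows that
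$$|1-h\omega|\le2|w|,\qquad|h\omega+h-2|\le C\min(w^2,|w|). \tag{8}$$
For the second inequality, the left side is $w^2/h$ in the first case, while in the second case it is at most $2$ and $|w|>1/4$. Now
$$ha=2\nabla\xi+(1-h\omega)g,\qquad h(u-g)=2\nabla\xi-wg .$$
Both have $L^2$ norm at most $C\sqrt t\kappa^2$. Squaring and averaging over $(\theta_t,x_1)$ proves the first bound.

*Step 3: the second bound.* With $z=g^\top\delta$,
$$hq=(h\omega+h-2)-2\xi+wz .$$
Since $w=z/2+\xi$, either $|w|\le|z|$ or $|w|\le2|\xi|$. Thus $\min(w^2,|w|)\le z^2+2|\xi|$. As $\|z^2\|_2=\sqrt3\,t\|g\|^2$, (8) shows that the first two terms have $L^2$ norm at most $Ct\kappa^2$.

For the third term, Gaussian integration by parts gives, for smooth compactly supported $\varphi$,
$$\langle\varphi^2z^2\rangle=t\|g\|^2\langle\varphi^2\rangle+2t\langle\varphi z\,g^\top\nabla\varphi\rangle\le t\|g\|^2\|\varphi\|_2^2+\tfrac12\langle\varphi^2z^2\rangle+2t^2\|g\|^2\|\nabla\varphi\|_2^2 .$$
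After rearranging, this extends by density to $\varphi=w$ and yields $\|wz\|_2^2\le2t^2\kappa^4$. Hence $\mathbb Eq^2=\mathbb E\|hq\|_2^2\le CL^4t^2$.

*Step 4: the third bound.* We have $\mathbb E[u|\theta,\theta_t]=0$ and $\int g\,p_t(x|\theta_t)\,dx=\mathbb E[u|\theta_t]=0$. Since $\omega f=1-(1-2f)_+$,
$$b=\int g\,(1-2f)_+\,p_t(x|\theta_t)\,dx .$$
By Jensen's inequality and the independence of $\delta$ and $\theta_t$,
$$\mathbb E\|b\|^2\le\mathbb E\big[\|g\|^2\langle\mathbf 1_{f<1/2}\rangle\big].$$
Let $\varphi=f^{1/6}$. As $\|\varphi\|_6=1$, we have $|1-\langle\varphi\rangle|\le\|\varphi-\langle\varphi\rangle\|_6$. The inequalities of Markov and Pisier then give
$$\langle\mathbf 1_{f<1/2}\rangle\le C\|\varphi-1\|_6^6\le Ct^3\langle f\|u\|^6\rangle .$$
Finally, $\|g\|^2\langle f\|u\|^6\rangle\le\langle f\|u\|^8\rangle$, whose expectation is at most $L^8$. ∎

#### A.2.2 Proof of the proposition

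Let $F=\sum_{j\le k}g_jg_j^\top$ and $R=U_k-\sum_jg_j+F\delta$. By (4), $\mathbb E[U_k+F\delta|\theta_t,x_{1:k}]=(I+tF)M_t^k$. We thus have the exact identity
$$M_t^k-\mathcal F_t(g_{1:k})=\mathbb E\big[(I+tF)^{-1}R\,\big|\,\theta_t,x_{1:k}\big].$$
By (6) and (7),
$$\|(I+tF)^{-1}R\|^2\le2\Big\|\sum_ja_j\Big\|^2+\frac1{2t}\sum_jq_j^2 .$$
Given $(\theta,\theta_t)$, the $a_j$ are IID with mean $b$. Therefore $\mathbb E\|\sum_ja_j\|^2\le k\,\mathbb E\|a_1\|^2+k^2\,\mathbb E\|b\|^2$, and Lemma 2 gives
$$\mathbb E\|M_t^k-\mathcal F_t(g_{1:k})\|^2\le\mathbb E\|(I+tF)^{-1}R\|^2\le C(L^4kt+L^8k^2t^3). \tag{9}$$
Each pair $(\theta_t,x_j)$ has the training distribution, so $\mathbb E\|\tilde G-G\|_F^2=k\,\epsilon_{\rm DSM}(t)^2/(1-t)$. Lemma 1, (4), (9) and the triangle inequality finish the proof. ∎

### A.3 Proof of Proposition 2

We first compare $J(\theta)=\mathbb E[u_1u_1^\top|\theta]$ with $H(\theta)=\mathbb E[H_1|\theta]$, using the equality case of the Cramér–Rao inequality. Let $\bar\theta=\mathbb E[\theta|x_1]$ and
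$$v=u_1-\theta+\Sigma_1^{-1}(\theta-\bar\theta).$$
The vector $u_1-\theta$ is the score of $p(\theta|x_1)$. Integration by parts gives $\mathbb E[(u_1-\theta)(\theta-\bar\theta)^\top|x_1]=-I$, and hence
$$\mathbb E[vv^\top|x_1]=\mathbb E[(u_1-\theta)(u_1-\theta)^\top|x_1]-\Sigma_1^{-1}.$$
It follows that $H_1$ is integrable and that $\mathbb E[J(\theta)-H(\theta)]=\mathbb E[vv^\top]$. If $J=H$ almost everywhere, then $v=0$ almost surely, so almost every individual posterior is Gaussian. It therefore suffices to prove that $J=H$ almost everywhere if the normalized error tends to zero along a subsequence.

We work along such a subsequence with $k=n$ and $t=1/n$, using the same $Z$ in $\theta_t$ for every $n$. Then $\sqrt n\,\delta\to-Z$. By Lemma 2 and the law of large numbers given $\theta$,
$$F/n\to J(\theta),\qquad\bar H:=\frac1n\sum_jH_j\to H(\theta)\qquad\text{in probability}.$$
Write $M^{\rm F}=\mathcal F_t(g_{1:n})=(I+F/n)^{-1}(U_n+F\delta-R)$. By (9) and the conditional central limit theorem, jointly with $\theta$,
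$$M^{\rm F}/\sqrt n\ \Rightarrow\ W:=(I+J)^{-1}(J^{1/2}Z'-JZ),$$
where $Z'$ is a further independent standard Gaussian vector. Given $\theta$, the vector $W$ is a nondegenerate Gaussian.

Let $M^{\rm G}=(s^{\rm G}+\theta_t)/\sqrt{1-t}$. Our hypothesis and (9) imply that $(M^{\rm G}-M^{\rm F})/\sqrt n\to0$ in probability. Formulas (1) and (2) give
$$(F/n-\bar H)M^{\rm F}=(I+\bar H)(M^{\rm G}-M^{\rm F})-\frac1n\sum_jH_jg_j .$$
The last term is $o_{\mathbb P}(\sqrt n)$, because $n^{-1}\sum_j\|H_j\|=O_{\mathbb P}(1)$ and $\mathbb E\max_j\|g_j\|\le n^{1/8}L$. Dividing by $\sqrt n$ and passing to the limit yields $(J-H)W=0$ almost surely. Hence $J=H$ almost everywhere. ∎

### A.4 Proof of Proposition 3

#### A.4.1 Intermediate results

Extend the grid by $t_i=\min\{1,T(1+\eta)^{i-N}\}$, up to the first index $N'$ with $t_{N'}=1$. Put
$$\Delta_i=t_i-t_{i-1},\qquad k_i=k(t_i),\qquad k(0)=n,\qquad D=2\eta d\log(3nL^2).$$
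Note that $k_i=m$ for $i>N$.

**Lemma 3.** *Let $\Psi$ be nonincreasing on $[0,1]$, with $0\le\Psi\le\Psi_n$. Then $\sum_i\Delta_i(\Psi(t_{i-1})-\Psi(t_i))\le D$. Moreover, for every $i_0\ge0$,*
$$\sum_{i>i_0}\Delta_i(\Psi_n-\Psi)(t_i)\le\int_{t_{i_0}}^1(\Psi_n-\Psi)\,dt+D .$$

*Proof.* In the first sum, the term $i=1$ is at most $t_1nL^2\le\eta$. For $i\ge2$ we have $\Delta_i\le\eta t_{i-1}$. Summation by parts and (5) bound the remaining terms by
$$\eta\sum_i\Delta_i\Psi(t_i)\le\eta\int_0^1\min(nL^2,d/t)\,dt\le\eta d\log(3nL^2).$$
For the second claim, the right Riemann sum of $\Psi_n$ is at most its integral. By the first claim, that of $\Psi$ is at least its integral minus $D$. ∎

The next lemma reduces the analysis to the effect of the observations not yet used.

**Lemma 4.** *For Borel sets $A_1,\dots,A_{N'}\subset\mathbb R^d$, let*
$$S=\sum_{i=1}^{N'}\Delta_i\,\mathbb E\big[\|M^n_{t_i}-M_{t_i}^{k_i}\|^2\,\mathbf 1\{\theta_{t_i}\in A_i\}\big].$$
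*Then*
$$\mathrm{Err}\le\epsilon_0+C_\beta\big(L^2m^{1/2-2\beta}+n^{1-\beta}\epsilon_{\rm DSM}+\sqrt D\big)+\sqrt S+\mathbb P(\exists i:\theta_{t_i}\notin A_i).$$

*Proof.* We may assume $L^4m^{1-4\beta}\le1$, as the bound is otherwise trivial.

*Step 1: one transition.* For a drift $\hat M_i=\hat M_i(y,x_{1:n})$, consider the kernel
$$\mathcal N\big(\sqrt{\alpha_i}\,y+(1-\alpha_i)\sqrt{1-t_{i-1}}\,\hat M_i,\ (1-\alpha_i)I\big). \tag{10}$$
The sampler uses (10) with $\hat M_i=\mathcal F_{t_i}(\tilde g_{1:k_i})$.

The exact backward kernel given $x_{1:n}$ is $\mathcal N(\sqrt{\alpha_i}y,(1-\alpha_i)I)$ reweighted by $p_{t_{i-1}}(\cdot|x_{1:n})/\lambda$. By (4), its log-density relative to (10) has gradient $\sqrt{1-t_{i-1}}(M^n_{t_{i-1}}-\hat M_i)$. Note that $(1-\alpha_i)(1-t_{i-1})=\Delta_i$. At $y=\theta_{t_i}$, the log-Sobolev inequality therefore bounds the expected KL divergence of the exact kernel from (10) by
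$$\frac{\Delta_i}2\,\mathbb E\|M^n_{t_{i-1}}-\hat M_i\|^2=\frac{\Delta_i}2\Big(\Psi_n(t_{i-1})-\Psi_n(t_i)+\mathbb E\|M^n_{t_i}-\hat M_i\|^2\Big). \tag{11}$$

*Step 2: auxiliary chains.* Given the data, let $P$ be the law of $(\theta_{t_i})_{0\le i\le N'}$. Let $\hat P$ be the law of the chain that starts from $\lambda$ at time $1$ and follows (10), with drift $\hat M_i=M^m_{t_i}$ for $i>N$ and the sampler's drift for $i\le N$.

Apply (11) with $m$ in place of $n$, the chain rule and Lemma 3. They show that the expected KL divergence of $p_T(\cdot|x_{1:m})$ from the time-$T$ marginal of $\hat P$ is at most $D/2$. By Pinsker's inequality and data processing, the outputs of $\hat P$ and of the sampler are within expected total variation $\epsilon_0+\sqrt D$.

Define $P'$ like $\hat P$, but use the drift $M^n_{t_i}$ whenever $y_i\notin A_i$. The measures $P'$ and $\hat P$ agree on paths with $y_i\in A_i$ for all $i\ge1$. Hence
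$$\mathrm{TV}(P,\hat P)\le\mathrm{TV}(P,P')+P(\exists i:y_i\notin A_i).$$
By (11), the chain rule and Lemma 3,
$$\mathbb E\,\mathrm{KL}(P\|P')\le\frac D2+S+\sum_{i\le N}\Delta_i\,\mathbb E\|M_{t_i}^{k_i}-\hat M_i\|^2 .$$

*Step 3: the last sum.* For $i\le N$ we have $1-t_i\ge1/4$ and $k_i\le\min(n,t_i^{-1/(2\beta)})$. In particular, $L^4k_it_i^2\le L^4m^{1-4\beta}\le1$. Proposition 1 then gives
$$\mathbb E\|M_{t_i}^{k_i}-\hat M_i\|^2\le C(L^4k_it_i+k_i^2\epsilon_{\rm DSM}^2).$$
Both integrands below are nonincreasing, so the last sum is at most
$$CL^4\int_0^Tt^{1-1/(2\beta)}dt+C\epsilon_{\rm DSM}^2\int_0^T\min(n^2,t^{-1/\beta})\,dt\le C_\beta\big(L^4m^{1-4\beta}+n^{2-2\beta}\epsilon^2_{\rm DSM}\big).$$
Pinsker's inequality completes the proof. ∎

#### A.4.2 Proof of the proposition

Take $A_i=\mathbb R^d$. The function $t\mapsto\Psi_{k(t)}(t)$ is nonincreasing, so (5) and Lemma 3 give
$$S\le\int_0^1\big(\Psi_n(t)-\Psi_{k(t)}(t)\big)dt+D .$$
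For $l\le n$, de Bruijn's identity and the chain rule for mutual information yield
$$\int_\tau^1(\Psi_n-\Psi_l)\,dt=2\,\mathbb E\,\mathrm{KL}\big(p_\tau(\cdot|x_{1:n})\,\|\,p_\tau(\cdot|x_{1:l})\big)\le\frac{\rho^2l^{-2\gamma}}\tau .$$
For the inequality, couple the two posteriors optimally and use (3) with the joint convexity of KL. The forward kernels started at $\theta$ and $\theta'$ have divergence at most $\|\theta-\theta'\|^2/(2\tau)$.

If $k(t)<n$, then $l\le k(t)<2l$ for some $l\in\{m,2m,4m,\dots\}$ with $l<n$. This forces $t>(2l)^{-2\beta}$. Summing over these values of $l$,
$$S-D\le\sum_l\int_{(2l)^{-2\beta}}^1(\Psi_n-\Psi_l)\,dt\le\sum_l\rho^2l^{-2\gamma}(2l)^{2\beta}\le C_{\beta,\gamma}\,\rho^2m^{2(\beta-\gamma)} .$$
Lemma 4 now gives the result. ∎

### A.5 Proof of Proposition 4

**The model.** Let $r=n^{-1/4}$ and $\nu=\sqrt{32d/n}$, so that $m\nu^2\le1/20$. Partition $\mathbb R$ into the intervals $[lr,(l+1)r)$, $l\in\mathbb Z$. We call their $d$-fold products *cells*. With $\Phi$ the standard normal distribution function, set
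$$V(z)=\frac{\Phi(z)-\Phi(lr)}{\Phi((l+1)r)-\Phi(lr)}\qquad\text{for }z\in[lr,(l+1)r).$$
Write $\theta=(\theta^1,\dots,\theta^d)$. Under the prior, $(V(\theta^i))_i$ is uniform on $[0,1)^d$ and independent of the cell containing $\theta$. The label $\ell(\theta)=(\lfloor2V(\theta^i)\rfloor)_i$ is thus uniform on $\mathcal L=\{0,1\}^d$.

Choose a smooth 1-periodic function $\chi:\mathbb R\to[0,1]$ that vanishes near the integers, equals $1$ on a fraction at least $1-1/(20d)$ of each period, and satisfies $|\chi'|\le Cd$ and $|\chi''|\le Cd^2$. Let $B(\theta)=\prod_i\chi(2V(\theta^i))$, so that $\mathbb P(B=1)\ge0.95$. An observation is a vector $x=(x^\ell)_{\ell\in\mathcal L}$ of signs, with
$$p(x|\theta)=2^{-|\mathcal L|}\big(1+\nu B(\theta)\,x^{\ell(\theta)}\big).$$

**Assumption (A).** The likelihood is smooth, because $B$ vanishes near the discontinuities of $V$ and $\ell$. Inside each interval, $V'(z)\le r^{-1}e^{|z|+1}$ and $|V''(z)|=|z|V'(z)$. Therefore
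$$|\partial_iB|\le Cd\,r^{-1}e^{|\theta^i|},\qquad|\partial_i\partial_jB|\le Cd^2r^{-2}e^{|\theta^i|+|\theta^j|}.$$
Since $\nu\le1/2$,
$$\|\nabla\log p\|\le2\nu\|\nabla B\|,\qquad\|\nabla^2\log p\|_F\le2\nu\|\nabla^2B\|_F+4\nu^2\|\nabla B\|^2 .$$
As $\nu/r^2=\sqrt{32d}$, (A) holds with $L^2\le Cd^{7/2}$.

**Stability.** The likelihood depends on $\theta$ only through $(V(\theta^i))_i$. Every posterior therefore gives each cell its prior mass. Coupling within cells bounds the squared distance in (3) by $dr^2=dn^{-1/2}\le dk^{-1/2}$.

**The score estimate.** If $\|g\|\le2L^2/\epsilon$, let $\tilde g$ be $g$ rounded to the grid $(\epsilon/\sqrt d)\mathbb Z^d$. Otherwise let $\tilde g=0$. Set $s_\phi=-y+\sqrt{1-t}\,\tilde g$. Rounding and truncation each contribute at most $\epsilon^2/4$ to the mean squared error, the latter because $\mathbb E\|g\|^4\le L^4$. For a given query, the logarithm of the number of possible answers is at most $\Lambda=Cd\log(2d/\epsilon)$.

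**An accurate sampler finds the label.** Let $\hat\ell$ maximize $\sum_jx_j^\ell$ over $\ell\in\mathcal L$. On $\{B=1\}$, Hoeffding's inequality bounds its error probability by $2^de^{-n\nu^2/8}=(2e^{-4})^d\le0.05$. Thus $\mathbb P(\hat\ell=\ell(\theta))\ge0.9$.

Let $\hat\theta$ be the output of the algorithm. Since $\hat\ell$ is a function of the data, $\mathrm{Err}\le1/4$ implies $\mathbb P(\ell(\hat\theta)=\hat\ell)\ge0.65$. Consequently
$$\mathbb P\big(\ell(\hat\theta)=\ell(\theta)\big)\ge0.55. \tag{12}$$

**Finding the label requires many queries.** Let the transcript $\mathcal T$ consist of the random seed, $x_{1:m}$ and all answers. Let $P_0$ be the law under which all signs are independent and uniform. Each answer constrains a single observation. Given $\mathcal T$, the vectors $x_{m+1},\dots,x_n$ are therefore uniform on a product set under $P_0$, and in particular independent.

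Put $z_{j\ell}=\mathbb E_0[x_j^\ell|\mathcal T]$ and let $I_0$ denote mutual information under $P_0$. Pinsker's inequality and the independence of the signs give
$$\frac12\sum_{j>m}\sum_\ell\mathbb E_0z_{j\ell}^2\le\sum_{j>m}\sum_\ell I_0(x_j^\ell;\mathcal T)\le I_0(x_{m+1:n};\mathcal T)\le Q\Lambda. \tag{13}$$
For a parameter with label $\ell$, the likelihood ratio of $\mathcal T$ relative to $P_0$ is $XY$, where
$$X=\prod_{j\le m}(1+\nu Bx_j^\ell),\qquad Y=\prod_{j>m}(1+\nu Bz_{j\ell}).$$
Since $(1-XY)_+\le(1-X)_++(1-Y)_+$, the total variation between the two transcript laws is at most
$$\frac12\sqrt{(1+\nu^2)^m-1}+\nu\sum_{j>m}\mathbb E_0|z_{j\ell}| .$$
The first term is below $1/8$. By (13) and Cauchy–Schwarz, the average of the second term over $\ell$ is at most $\nu\sqrt{2nQ\Lambda2^{-d}}=8\sqrt{dQ\Lambda2^{-d}}$. Under $P_0$, the output matches an independent uniform label with probability $2^{-d}\le1/4$. Hence
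$$\mathbb P\big(\ell(\hat\theta)=\ell(\theta)\big)\le\frac38+8\sqrt{dQ\Lambda\,2^{-d}} .$$
Comparison with (12) gives $Q\ge c\,2^d/(d\Lambda)$. ∎

### A.6 Proof of Proposition 5

Let $\Omega$ be the open set on which $\dim\mathcal K$ is locally constant.

#### A.6.1 Intermediate results

Fix a point $\theta^\circ$ and let $r=d-\dim\mathcal K(\theta^\circ)$. As $\varphi$ ranges over bounded functions, the vectors $\int\varphi(x)\nabla_\theta p(x|\theta^\circ)\,dx$ span $\mathcal K(\theta^\circ)^\perp$. We can thus choose a bounded $\mathbb R^r$-valued statistic $\varphi$ such that $\psi(\theta)=\mathbb E[\varphi(x_1)|\theta]$ has a Jacobian $\psi'$ of rank $r$ at $\theta^\circ$, and hence nearby. By (A), $\psi$ is bounded and $C^2$, and
$$\mathcal K(\theta)\subset\ker\psi'(\theta)\qquad\text{for all }\theta. \tag{14}$$

**Lemma 5.** *If the likelihood is real-analytic in $\theta$, then $\Omega$ has full measure.*

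*Proof.* Take $\theta^\circ$ with maximal $r$. The case $r=0$ is immediate. By (14), the set where $d-\dim\mathcal K=r$ is open, so it lies in $\Omega$. A point $\theta$ belongs to this set exactly when the Gram determinant of $\nabla_\theta p(z_1|\theta),\dots,\nabla_\theta p(z_r|\theta)$ is nonzero for a non-null set of $(z_1,\dots,z_r)$. This determinant is analytic in $\theta$. If it is nonzero at $\theta^\circ$, it is nonzero almost everywhere. Fubini's theorem concludes the proof. ∎

**Lemma 6.** *For every compact $K\subset\Omega$ there is a constant $C_K$, depending on the model, such that for all $1\le k\le n$ and $t\in(0,1)$,*
$$\mathbb E\big[\|M_t^n-M_t^k\|^2\,\mathbf 1\{\mu_t\in K\}\big]\le C_K\Big(1+\frac1{kt^2}\Big).$$

*Proof.* By compactness, it suffices to treat a small closed ball $K$ centred at a point $\theta^\circ\in\Omega$. Near $K$, the two spaces in (14) have equal dimension, so they coincide. The orthogonal projector onto $\mathcal K(\theta)$ is then $I-\psi'(\theta)^+\psi'(\theta)$, where $+$ denotes the pseudoinverse, and it is $C^1$. Multiplying it by a cutoff equal to $1$ on $K$ gives a compactly supported $C^1$ field $\Pi$ with $\Pi(\theta)u_j=0$ almost surely.

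Integration by parts in $\delta$ gives, for every $l$,
$$\mathbb E[\Pi(\theta)\delta\,|\,\theta_t,x_{1:l}]=t\,\mathbb E[\operatorname{div}\Pi(\theta)+\Pi(\theta)U_l\,|\,\theta_t,x_{1:l}].$$
As $\Pi(\theta)U_l=0$, this has norm at most $C_Kt$.

The remaining directions can be estimated from $x_{1:k}$. On the event $\{\mu_t\in K\}$, let
$$\bar\varphi=\frac1k\sum_{j\le k}\varphi(x_j),\qquad Y=\psi'(\mu_t)^+\big(\bar\varphi-\psi(\mu_t)\big).$$
On this event, $\delta=\Pi(\mu_t)\delta+\psi'(\mu_t)^+\psi'(\mu_t)\delta$. Since $\psi$ is bounded and $C^2$, we also have $\|\psi(\theta)-\psi(\mu_t)-\psi'(\mu_t)\delta\|\le C_K\|\delta\|^2$ for all $\delta$. As $\Pi$ is Lipschitz,
$$\|\delta-Y-\Pi(\theta)\delta\|\le C_K\big(\|\delta\|^2+\|\bar\varphi-\psi(\theta)\|\big).$$
We condition on $(\theta_t,x_{1:l})$ for $l\in\{k,n\}$ and use (4) to get
$$\mathbb E\big[\|tM_t^l-Y\|^2\,\mathbf 1\{\mu_t\in K\}\big]\le C_K(t^2+1/k).$$
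The vector $Y$ is the same for both values of $l$, so the triangle inequality gives the claim. ∎

#### A.6.2 Proof of the proposition

Fix a compact $K\subset\Omega$ and $\tau\in[T,1)$. In Lemma 4, take $A_i=\{y:\sqrt{1-t_i}\,y\in K\}$ if $t_i\le\tau$, and $A_i=\mathbb R^d$ otherwise.

For $t_i\le\tau$, either $k_i=n$ and the corresponding term of $S$ vanishes, or $k_i\ge\frac12t_i^{-1/(2\beta)}$. The exponent $1/(2\beta)-2$ lies in $(-1,0)$. By Lemma 6, these terms therefore sum to at most $C_{K,\beta}\,\tau^{1/(2\beta)-1}$.

For $t_i>\tau$ we use $k_i\ge m$. Let $\Psi_\infty=\lim_k\Psi_k$, which is at most $d/t$. The last grid point not exceeding $\tau$ is at least $\tau/2$. By (5) and Lemma 3, these terms sum to at most $\int_{\tau/2}^1(\Psi_\infty-\Psi_m)\,dt+D$.

The proposition thus holds with
$$e_m=C_\beta L^2m^{1/2-2\beta}+\inf_{K,\ \tau\in[T,1)}\bigg\{\mathbb P(\exists t\le\tau:\mu_t\notin K)+\Big(C_{K,\beta}\,\tau^{1/(2\beta)-1}+\int_{\tau/2}^1(\Psi_\infty-\Psi_m)\,dt\Big)^{1/2}\bigg\}.$$
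This quantity does not depend on $n$, on $\eta$, on the base sampler or on the network.

It remains to show that $e_m\to0$. Since $\Omega$ has full measure, we can choose $K$ whose interior has prior mass arbitrarily close to $1$. Since $\mu_t\to\theta$ almost surely as $t\to0$, we can then choose $\tau$ so that both the exit probability and $C_{K,\beta}\tau^{1/(2\beta)-1}$ are arbitrarily small. Finally, as $m\to\infty$ we have $T\to0$, and the integral tends to zero by dominated convergence. The analytic case follows from Lemma 5. ∎
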